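# How Short Can a Proof of Domain Generalization Be? One Induction via Shattered Prefixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dwork, Hu, and Shao proved that min-max empirical risk minimization on $n$ random domains fails, with confidence $1-\delta$, on at most an $O((d\log^2 n+\log(1/\delta))/n)$ fraction of all domains, where $d$ is the domain shattering dimension. We prove this theorem from the definitions by one induction on $n$. The proof uses no symmetrization or concentration inequality, and it invokes no version of the Sauer–Shelah–Perles lemma. It tracks the longest shattered prefix of a random sequence of domains. It gives explicit constants and $\log n$ in place of $\log^2 n$. We also show that no learner can avoid the remaining logarithm in general.

## 1 Introduction

A diagnostic rule that has worked in fifty hospitals will probably work in the next one. This confidence is misplaced if the rule came from a class so flexible that it could have fit any fifty hospitals. Dwork, Hu, and Shao [7] measure this flexibility by the *domain shattering dimension*. Their main theorem [7, Theorem 4.1] says that when this dimension is small, the hypothesis with the best worst-case performance on randomly sampled domains also performs well on most unseen domains.

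The usual proofs of such statements have two stages. A probabilistic stage relates generalization to the number of patterns that the class produces on a sample. A combinatorial stage then relates that number to the dimension. The number of patterns appears in neither the assumption nor the conclusion, so we ask:

<p align="center"><b>Can we go from shattering to generalization without counting patterns?</b></p>

### 1.1 Our Contributions

We prove the main theorem of [7], for the same algorithm and under the same assumptions, by a single induction (Theorem 4.1). The proof relies on no outside result.

We attach two numbers to any set of hypotheses that each fail on more than a $\gamma$ fraction of domains. The *survival probability* is the chance that some member performs well on the whole training sample. The *potential* is $\mathbb E[\lambda^\ell]$, where $\lambda\ge1$ is a parameter and $\ell$ is the length of the longest prefix of a random sequence of domains that the set shatters.

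Now split the set according to performance on one random domain. On average, the total survival probability is multiplied by at least $1+\gamma$, and the total potential by at most $1+1/\lambda$. The potential of a nonempty set lies between $1$ and $\lambda^d$, and comparing the two factors gives the theorem.

Separately, we show that the resulting rate $d\log(en/d)/n$ is optimal in the worst case, even for improper learners (Theorem 4.3). The proof of the main theorem does not use this result.

### 1.2 Related Work

The theorem extends the $\varepsilon$-net theorem of Haussler and Welzl [10], which builds on Vapnik and Chervonenkis [14], to partial concept classes. The proof in [7] combines classical double sampling with the disambiguation theorem of Alon, Hanneke, Holzman, and Moran [1]. Dwork, Ghasemi, and Hu [6] later reduced the number of labeled examples needed in this model.

The closest work, and the simplest earlier route that we know, is the net theorem of Bourneuf, Charbit, and Thomassé [5, Theorems 6, 8, and 18]. Its proof also appears in Alon, Hanneke, Moran, and Waknine [2, Lemma 4.1]. By double counting over all splits of a sample, they bound the expected number of fully defined patterns from below, obtaining a factor $(1+\gamma)^n$. They bound the same number from above by the Sauer–Shelah–Perles lemma [12, 13]. Although stated for finite tri-hypergraphs, their argument adapts to domains and already yields a single logarithm. Credit for the improved rate therefore belongs to them.

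| Proof | Imported results | Remaining argument |
|---|---|---|
| Original [7] | Disambiguation theorem [1] | Ghost sample, Chernoff bound, random partition, union bound |
| Via [5] | Sauer–Shelah–Perles lemma and the estimate of its binomial sum | Second sample, double counting over all splits, binomial theorem |
| This paper | None | One induction, using two inequalities about one random domain |

Both of our inequalities have precedents. Inequality (5) is a one-step form of the growth estimate in [5]. Inequality (6) rests on the observation behind Pajor's proof of the Sauer–Shelah–Perles lemma [11]: whatever both halves of a split class shatter can be extended by the splitting point. Hanneke [9] used probabilities of shattering to measure progress in learning. Goel, Hanneke, Moran, and Shetty [8] used an averaged form of Pajor's observation, and (6) can be viewed as a weighted sum of such averages.

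Our contribution is to compare the survival probability directly with the prefix potential. This merges the two stages and removes the pattern count, along with all binomial coefficients.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and all logarithms are in base $2$. We use the elementary inequalities $2^x\le 1+x\le e^x$ for $x\in[0,1]$. As is implicit in [7], the events we consider are assumed measurable. This is automatic when the distribution over domains is discrete.

## 3 Problem Setup for Domain Generalization

We recall the model of [7]. A *domain* $\mathcal D$ is a distribution on $X\times\{0,1\}$. The error of $h:X\to\{0,1\}$ on it is $\mathrm{err}_{\mathcal D}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. Let $\mathcal H$ be a hypothesis class, $\mathcal G$ a family of domains, and $\mathcal P$ a distribution on $\mathcal G$. The learner wants to minimize the *domain error*

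$$\mathrm{Er}_{\mathcal P,\tau}(h)=\Pr_{\mathcal D\sim\mathcal P}[\mathrm{err}_{\mathcal D}(h)>\tau].$$

**Definition 3.1 (Optimal domain error bound [7]).** We denote by $\tau^\star_{\mathcal P,\mathcal H}$ the least $t$ for which some $h\in\mathcal H$ has $\mathrm{Er}_{\mathcal P,t}(h)=0$, and by $h^\star$ a hypothesis attaining it.

Fix a threshold $\tau\in[0,1]$ and a margin $\alpha\in[0,1]$. We say that $h$ *passes* $\mathcal D$ if $\mathrm{err}_{\mathcal D}(h)<\tau-\alpha$, and *fails* $\mathcal D$ if $\mathrm{err}_{\mathcal D}(h)>\tau$. A hypothesis may do neither, but it cannot do both.

## 4 Bounding Domain Sample Complexity Using Shattered Prefixes

It is convenient to state shattering for sequences.

**Definition 4.1 (Domain shattering dimension [7]).** A set $V\subseteq\mathcal H$ *shatters* $(\mathcal D_1,\dots,\mathcal D_\ell)$ if, for every $E\subseteq[\ell]$, some $h\in V$ passes $\mathcal D_i$ for all $i\in E$ and fails $\mathcal D_i$ for all $i\in[\ell]\setminus E$. The dimension $\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,\alpha)$ is the greatest length of a sequence in $\mathcal G$ shattered by $\mathcal H$.

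A shattered sequence has no repeated entries, so this agrees with the definition for sets in [7]. Every prefix of a shattered sequence is shattered, and every nonempty $V$ shatters the empty sequence.

### 4.1 Upper Bound

**Min-Max ERM Algorithm [7].** The learner draws $\mathcal D_1,\dots,\mathcal D_n$ independently from $\mathcal P$. It has estimates satisfying $|\widehat{\mathrm{err}}_{\mathcal D_i}(h)-\mathrm{err}_{\mathcal D_i}(h)|<\varepsilon$ for all $i\in[n]$ and $h\in\mathcal H$, and it returns any

$$\hat h\in\arg\min_{h\in\mathcal H}\ \max_{i\in[n]}\ \widehat{\mathrm{err}}_{\mathcal D_i}(h).$$

**Theorem 4.1.** *Let $d=\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,\alpha)<\infty$, $n\ge1$, and $\varepsilon,\delta\in(0,1/2)$. Suppose that $\tau^\star_{\mathcal P,\mathcal H}\le\tau-\alpha-2\varepsilon$. Then, with probability at least $1-\delta$, we have $\mathrm{Er}_{\mathcal P,\tau}(\hat h)\le\gamma$, where*

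$$\gamma=\frac{d\log n+\log(e/\delta)}{n}.\tag{1}$$

*If $1\le d\le n$, the same holds with*

$$\gamma=\frac{d\log(en/d)+\log(1/\delta)}{n}.\tag{2}$$

For positive integers $n$ we have $\log n\le\log^2 n$, and for $\delta<1/2$ we have $\log(e/\delta)\le3\log(1/\delta)$. Thus (1) implies [7, Theorem 4.1] for all values of the parameters.

As in [7], we first check that $\hat h$ passes every training domain. Almost surely, $h^\star$ has error at most $\tau^\star_{\mathcal P,\mathcal H}$ on each of them, and then

$$\max_i\mathrm{err}_{\mathcal D_i}(\hat h)<\max_i\widehat{\mathrm{err}}_{\mathcal D_i}(\hat h)+\varepsilon\le\max_i\widehat{\mathrm{err}}_{\mathcal D_i}(h^\star)+\varepsilon<\tau^\star_{\mathcal P,\mathcal H}+2\varepsilon\le\tau-\alpha.\tag{3}$$

It remains to show that, with high probability, no hypothesis with large domain error does the same.

**Lemma 4.2.** *Let $\gamma>0$, $\lambda\ge1$, and $B=\{h\in\mathcal H:\mathrm{Er}_{\mathcal P,\tau}(h)>\gamma\}$. The probability that some $h\in B$ passes all of $n$ independent domains from $\mathcal P$ is at most*

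$$\lambda^d\rho^n,\qquad\text{where }\rho=\frac{1+1/\lambda}{1+\gamma}.$$

*Proof.* Let $W=(\mathcal D_1,\mathcal D_2,\dots)$ be an infinite i.i.d. sequence from $\mathcal P$. For nonempty $V\subseteq B$, put $\varphi(V,W)=\lambda^\ell$, where $\ell\le d$ is the length of the longest prefix of $W$ shattered by $V$. Put $\varphi(\emptyset,W)=0$. Define

$$p_n(V)=\Pr[\text{some }h\in V\text{ passes }\mathcal D_1,\dots,\mathcal D_n],\qquad \Phi(V)=\mathbb E\,\varphi(V,W).$$

Since $\Phi(B)\le\lambda^d$, it suffices to prove by induction on $n$ that

$$p_n(V)\le\rho^n\,\Phi(V)\qquad\text{for every }V\subseteq B.\tag{4}$$

For $n=0$, both sides vanish if $V$ is empty, and otherwise $p_0(V)=1\le\Phi(V)$.

For the inductive step, draw $\mathcal D\sim\mathcal P$ independently of $W$. The sequence $W'=(\mathcal D,\mathcal D_1,\mathcal D_2,\dots)$ has the same distribution as $W$. Let $V_0$ consist of the members of $V$ that pass $\mathcal D$, and $V_1$ of those that fail $\mathcal D$.

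*Survival.* By definition, $\mathbb E_{\mathcal D}\,p_n(V_0)=p_{n+1}(V)$. For fixed $W$, if some $h\in V$ passes $\mathcal D_1,\dots,\mathcal D_n$, then this $h$ lands in $V_1$ with probability greater than $\gamma$, because $h\in B$. Hence $\mathbb E_{\mathcal D}\,p_n(V_1)\ge\gamma\,p_n(V)\ge\gamma\,p_{n+1}(V)$. Adding gives

$$(1+\gamma)\,p_{n+1}(V)\le\mathbb E_{\mathcal D}\big[p_n(V_0)+p_n(V_1)\big].\tag{5}$$

*Potential.* The larger of $\varphi(V_0,W)$ and $\varphi(V_1,W)$ is at most $\varphi(V,W)$, because $V_0,V_1\subseteq V$. The smaller is at most $\varphi(V,W')/\lambda$, because whenever $V_0$ and $V_1$ both shatter $(\mathcal D_1,\dots,\mathcal D_\ell)$, the set $V$ shatters $(\mathcal D,\mathcal D_1,\dots,\mathcal D_\ell)$. (If either set is empty, the smaller value is $0$.) Adding and taking expectations gives

$$\mathbb E_{\mathcal D}\big[\Phi(V_0)+\Phi(V_1)\big]\le(1+1/\lambda)\,\Phi(V).\tag{6}$$

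By the induction hypothesis for $V_0$ and $V_1$, the right side of (5) is at most $\rho^n$ times the left side of (6). Therefore $p_{n+1}(V)\le\rho^{n+1}\Phi(V)$. ∎

*Proof of Theorem 4.1.* We may assume $\gamma\le1$. By (3) and Lemma 4.2,

$$\Pr[\mathrm{Er}_{\mathcal P,\tau}(\hat h)>\gamma]\le\lambda^d\rho^n\le\lambda^d\,e^{n/\lambda}\,2^{-\gamma n}.$$

The right side equals $\delta$ when $\lambda=n$ and $\gamma$ is given by (1). It also equals $\delta$ when $\lambda=n/d$ and $\gamma$ is given by (2). ∎

**Remark 4.1 (Other losses and partial concepts).** Lemma 4.2 never uses the formula for $\mathrm{err}_{\mathcal D}$, so the theorem holds for any loss function. If "passes" and "fails" are read as the values $0$ and $1$ of a partial concept, the same argument proves [7, Lemma 4.2] with the bounds (1) and (2).

### 4.2 Lower Bound

We now show that the logarithm in (2) is necessary. The lower bound in [7, Theorem 4.4] uses pairs of domains on which no classifier can be simultaneously accurate. We lengthen these pairs into chains, and combine the guessing argument of [7] with the coupon-collector argument familiar from consistent and proper learning [3, 4].

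**Theorem 4.3.** *Let $\tau=0.3$ and $\alpha=0.01$. For all integers $d\ge1$ and $k\ge8$, there are $\mathcal H$ and $\mathcal G$ with $\mathrm{Gdim}(\mathcal H,\mathcal G,\tau,\alpha)=d$ and the following property. Suppose a possibly randomized learner sees $n\le\frac{dk}{2}\log\frac k4$ i.i.d. domains in full and outputs an arbitrary $\hat h:X\to\{0,1\}$. Then, for some $\mathcal P$ with $\tau^\star_{\mathcal P,\mathcal H}\le1/4$,*

$$\Pr\left[\mathrm{Er}_{\mathcal P,\tau}(\hat h)>\frac1{4k}\right]\ge\frac14.$$

For the largest permitted $n$, we have $1/k=\Theta(d\log(en/d)/n)$. This matches (2) for any constant $\delta<1/4$.

*Proof.* Let $X=\{o\}\cup([d]\times[k])$. The family $\mathcal G$ consists of $d$ chains, the $j$-th being $\mathcal D_{j,0},\dots,\mathcal D_{j,k}$. The domain $\mathcal D_{j,i}$ puts mass $1/2$ on $(o,0)$. It spreads the other half evenly over those of the two examples

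$$((j,i),1)\qquad\text{and}\qquad((j,i+1),0)$$

whose instance belongs to $X$.

Every classifier $h$ fails some domain in every chain. Indeed, let $c_j(h)$ be the largest $i$ with $h(j,i)=0$, or $0$ if there is none. Then $h$ has error at least $1/2$ on $\mathcal D_{j,c_j(h)}$.

Let $\mathcal H=\{h_b:b\in\{0,\dots,k\}^d\}$, where $h_b(o)=0$ and $h_b(j,i)=1$ exactly when $i>b_j$. The hypothesis $h_b$ has error $1/2$ on the $d$ domains $\mathcal D_{j,b_j}$, and error at most $1/4$ on all others. No member of $\mathcal H$ fails $d+1$ domains, and $(\mathcal D_{1,0},\dots,\mathcal D_{d,0})$ is shattered. The dimension is therefore $d$.

Choose $b$ uniformly at random. Let $\mathcal P_b$ be uniform on the $dk$ domains that $h_b$ passes, so that $\tau^\star_{\mathcal P_b,\mathcal H}\le1/4$. Draw the sample from $\mathcal P_b$, and let $U_j$ count the unseen domains of chain $j$ other than $\mathcal D_{j,b_j}$. For each fixed $b$, the inequality $1-x\ge4^{-x}$ on $[0,1/2]$ gives

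$$\mathbb E\,U_j=k\left(1-\frac1{dk}\right)^n\ge k\,4^{-n/(dk)}\ge4.$$

The events that two given domains are unseen are negatively correlated, since $1-2x\le(1-x)^2$. Thus $\operatorname{Var}U_j\le\mathbb E\,U_j$, and Chebyshev's inequality gives $\Pr[U_j=0]\le1/4$. By Markov's inequality, with probability at least $1/2$, more than $d/2$ chains contain two or more unseen domains.

Condition on such a sample and on the learner's output. All vectors $b$ compatible with the sample have the same likelihood, so the $b_j$ are independent and uniform over the unseen indices of their chains. Each chain with two or more unseen domains therefore has $b_j\ne c_j(\hat h)$ independently with probability at least $1/2$. With probability at least $1/2$, this happens in at least half of these chains. In that case $\hat h$ fails more than $d/4$ domains in the support of $\mathcal P_b$, and its domain error exceeds $1/(4k)$.

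This event has probability at least $1/4$ on average over $b$, and hence for some fixed $b$. ∎

## 5 Discussion and Limitations

**What has been simplified.** A reader who takes the Sauer–Shelah–Perles lemma for granted will find the argument of [5] about as short as ours. The saving is in the complete proof. Lemma 4.2 is about as long as a proof of that lemma alone, and it also replaces the double counting and the binomial estimates.

**Lower bounds for a given class.** Theorem 4.3 concerns the worst pair $(\mathcal H,\mathcal G)$ of dimension $d$. The lower bound of [7, Theorem 4.4] has no $\log(n/d)$ factor, but it applies much more broadly, after a small enlargement of $\mathcal G$. It is a separate result with an elementary proof, and we have not reproved or simplified it. It remains to determine which pairs need the logarithm.
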